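\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\PBCO}{\textsc{PBCO}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\title{\bfseries Exact Minimax Regret of Pseudo-1d and Multi-Output\\ Bandit Convex Optimization with Nonlinear Predictors}
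\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In pseudo-1d bandit convex optimization (\PBCO), an unknown convex loss is applied to the scalar output of a known predictor with $d$ parameters. \citet{Saha21} bounded the regret after $T$ rounds by $O(\sqrt{dT}\log T)$ for every Lipschitz predictor, gave a lower bound with no logarithm, and asked what happens when the predictor has $m>1$ outputs. We show that the minimax regret over Lipschitz predictors is $\Theta\big(m\sqrt{dT}\log(T/d)\big)$, with universal constants, whenever $T/d$ exceeds a fixed polynomial in $m$. For $m=1$ this covers all $T\ge 2d$. The lower bound uses i.i.d.\ data with heavy-tailed predictions. It shows that the whole factor $\log T$ in the bound for kernelized exponential weights is necessary. The same proof gives the rate $\Theta\big(m\sqrt{T\log N\log M}\big)$, where $M=\min\{N,T/\log N\}\ge\mathrm{poly}(m)$, for convex bandits with $N$ experts. The matching upper bound explores with the ground state of a Schr\"odinger operator, which avoids the logarithmic losses of earlier methods.
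\end{abstract}

\section{Introduction}

Many online systems act through a model. At round $t$ a known predictor $g$ maps a parameter $\w\in\R^d$ and a context $\x_t$ to a decision $g(\w;\x_t)$, and the system observes only the loss of the decision it took. \citet{Saha21} introduced \PBCO\ to describe the case of a scalar decision and a convex loss $\ell_t$.

They give two algorithms. Their gradient method requires the composite loss $\w\mapsto\ell_t(g(\w;\x_t))$ to be convex. Their kernelized exponential weights method does not, so it applies to any Lipschitz predictor. Its regret bound is of order $\sqrt{d\log T\cdot\log T\cdot T}$. One logarithm comes from the entropy of the parameter space and the other from the variance of the kernel. Their lower bound is of order $\min\{\sqrt{dT},T^{3/4}\}$.

How far can the kernel bound be improved? The second logarithm looks removable, since ordinary bandit convex optimization on an interval has minimax regret $\Theta(\sqrt{T\log T})$ \citep{Gao26}. Our first result (Theorem~\ref{thm:lb} in Section~\ref{sec:lb}) is that neither logarithm can be removed, even for $d=1$. Suppose that the best decision is usually near a default value, and that its distance from the default has a Cauchy-like tail. The information a learner can buy per unit of loss is then governed by the weak $L^1$ norm of that distance. The regret of remaining uninformed is governed by its $L^1$ norm. The two norms differ by a logarithm.

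\citet{Saha21} also ask about predictors with $m$ outputs. Our construction works for every $m$ and gains a factor $m$. Our second result (Theorem~\ref{thm:ub} in Section~\ref{sec:ub}) is an upper bound that matches it in $m$, $d$ and $T$ simultaneously. In summary, we prove:\\
1) A lower bound of order $m\sqrt{dT}\log(T/d)$ for Lipschitz predictors with $m$ outputs.\\
2) A matching upper bound, based on an exploration lemma for convex functions that has no logarithmic factors.\\
3) The exact order of the regret of convex bandits with expert advice. On an interval, with $2\le N\le T$ experts and $T\ge2\log N$, it is $\sqrt T\log N$. For linear losses it is only $\sqrt{T\log N}$.

\medskip\noindent\textbf{Related Work.}
For bandit convex optimization without contexts, \citet{BDKP15} obtained $\tilde O(\sqrt T)$ regret on an interval. They combined minimax duality with the information ratio of \citet{RVR16}. \citet{BE16} and \citet{Lat20} extended this approach to dimension $m$ by constructing exploratory distributions, and our upper bound follows their outline. The kernel used by \citet{Saha21} comes from \citet{BLE17}. Regret $\tilde O(m^{3/2}\sqrt T)$ was obtained recently by \citet{BJLR26} and \citet{mt0}. \citet{HZ26} reduced the logarithmic factor to $\log T\sqrt{\min\{m,\log T\}}$.

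Among lower bounds, \citet{RH26} prove the rate $m^{4/3}\sqrt T$ for a fixed loss, and \citet{mt0} proves a high-probability bound of order $m^{3/2}\sqrt T/\log m$ against adaptive adversaries. (We quote this result and that of \citet{Gao26} from the account in \citet{HZ26}.) The closest construction to ours is that of \citet{BLS25}, who hide the minimizer of a convex function to show that the information ratio can be of order $m^2$, up to logarithms. Our factor $m$ rests on their idea. The new feature of our family is that logarithmically many scales can be superposed: their regrets add up, but the information they reveal does not.

With expert advice, linear losses allow regret $O(\sqrt{mT\log N})$ \citep{BCK12}. For finitely many arms, the exact rate is due to \citet{Kale14} and \citet{CIM25}. Like \citet{Ito24} and \citet{CIM25}, we plant one good expert among experts who give random advice.

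\section{Problem Setup and Preliminaries}
\label{sec:prob}

Let $\cB_k$ be the Euclidean unit ball of $\R^k$ and let $\cW=\cB_d$. An \emph{instance} consists of a context set $\cX$, a compact convex prediction set $\cG\subseteq\cB_m$, and a predictor $g:\cW\times\cX\to\cG$. The learner knows the instance and the horizon $T$. An oblivious adversary fixes contexts $\x_t$ and losses $\ell_t:\cG\to[0,1]$. We assume:

\medskip
\noindent\textbf{(A1) Convexity:} each $\ell_t$ is convex.\\
\textbf{(A2) Lipschitz losses:} each $\ell_t$ is $1$-Lipschitz.\\
\textbf{(A3) Lipschitz predictor:} $g(\cdot\,;\x)$ is $1$-Lipschitz for every $\x\in\cX$.

\paragraph{\PBCO\ with $m$ outputs.}
At round $t$ the learner sees $\x_t$, plays $y_t\in\cG_t:=\conv g(\cW;\x_t)$, and observes $\ell_t(y_t)$ exactly. Its regret is
\[
\cR_T=\E\sum_{t=1}^T\ell_t(y_t)-\min_{\w\in\cW}\sum_{t=1}^T\ell_t(g(\w;\x_t)).
\]
Let $\cR^*(T,d,m)$ be the supremum over instances of the minimax regret.

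\paragraph{Convex bandits with $N$ experts.}
Here the adversary reveals, at round $t$, a compact convex set $\cG_t\subseteq\cG$ and advice $a_t(1),\dots,a_t(N)\in\cG_t$. The learner plays $y_t\in\cG_t$ and observes $\ell_t(y_t)$, where $\ell_t$ satisfies (A1) and (A2). The benchmark is $\min_i\sum_t\ell_t(a_t(i))$. Let $\cR^{\exp}(T,N,m)$ be the supremum over $\cG$ of the minimax regret. We always take $N\ge2$ and write
\[
M=\min\{N,\;T/\log N\}.
\]

\begin{rem}
If $m=1$, or if $g$ is linear in $\w$, then $g(\cW;\x_t)$ is convex, so every allowed play is the output of some parameter. For $m=1$ this is the setting of Lemma~5 of \citet{Saha21}, with the constants normalized. Our lower bounds hold even if the learner may play anywhere in $\cG$.
\end{rem}

\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and $a_+=\max\{a,0\}$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line. Complete proofs are in Appendix~\ref{app}.

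\section{A lower bound for \PBCO}
\label{sec:lb}

\begin{thm}[Lower bound]
\label{thm:lb}
There is a universal constant $c>0$ such that:
\begin{enumerate}
\item[(a)] if $T\ge2dm^{60}$, then $\cR^*(T,d,m)\ge c\,m\sqrt{dT}\log(T/d)$;
\item[(b)] if $M\ge2m^{24}$, then $\cR^{\exp}(T,N,m)\ge c\,m\sqrt{T\log N\log M}$.
\end{enumerate}
Once $T/d$ (respectively $M$) exceeds a universal constant, the bounds hold for i.i.d.\ rounds in which a single parameter (respectively expert) minimizes every loss.
\end{thm}

We have not tried to optimize the exponents $60$ and $24$. The proof uses two lemmas. The first gives a random convex function that is costly both to minimize and to distinguish from the fixed function $\varphi(y)=|y|^{3/2}$.

\begin{lem}[A heavy-tailed family]
\label{lem:family}
There is a universal constant $C_1\ge1$ with the following property. Let $n\ge m$ be a real number with $K:=\frac12\log n\ge C_1$. Then there are $\kappa\in[n^{-3/2},1]$, a random point $\theta\in\cB_m$, and convex $\frac52$-Lipschitz functions $\varphi_\theta:\cB_m\to[-1,2]$ minimized at $\theta$, such that for every $y\in\cB_m$,
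\begin{equation}
\label{eq:offset}
\E\big[\varphi_\theta(y)-\varphi_\theta(\theta)\big]\ \ge\ \frac{\kappa K}{2}+\lambda\,\E\big[(\varphi(y)-\varphi_\theta(y))^2\big],
\qquad\text{where }\lambda=\frac{m^2}{2C_1\kappa}.
\end{equation}
\end{lem}

Inequality \eqref{eq:offset} is a lower bound on a decision-estimation coefficient in the sense of \citet{FKQR21}. It concerns a single round. The second lemma sustains it for $T$ rounds by drawing a fresh $\theta$ in each round and hiding it among the advice.

\begin{lem}[A hidden expert]
\label{lem:hidden}
There is a universal constant $n_0\ge2$ with the following property. Suppose that
\[
n\ge\max\{m,n_0\},\qquad N\ge n^{24},\qquad \beta:=\sqrt{n^5\log N/T}\le\tfrac14 .
\]
Then there are $N$ i.i.d.\ environments with $\cG_t=\cG=\cB_m$ and $\beta$-Lipschitz convex losses, such that expert $i$ minimizes every loss in environment $i$, and every learner has expected regret at least $c\,m\sqrt{T\log N\log n}$ in one of them.
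\end{lem}

\paragraph{Proof Sketch.}
We take $\theta$ uniform on $\{\pm r\}^m$, where $r$ has density $\kappa r^{-5/2}$ over $K$ logarithmic scales. The minimum of $\varphi_\theta$ is $-r^{3/2}$, so each scale contributes $\kappa$ to the regret of an uninformed learner. A query at $y$ costs about $\varphi(y)$. It is informative mainly about the scale $r\approx|y|$, where $\varphi_\theta$ and $\varphi$ differ by about $r^{3/2}/m$. Its mean squared signal is therefore $O(\kappa\varphi(y)/m^2)$, with no factor $K$.

Now multiply the losses by $\varepsilon$ and add noise. Identifying the good expert takes about $\log N$ units of information and costs about $m^2\log N/(\varepsilon\kappa)$. Failing to identify it costs about $\varepsilon\kappa KT$. Balancing the two gives $m\sqrt{KT\log N}$. Finally, a Lipschitz predictor with $d$ parameters can represent $N=(T/d)^{\Omega(d)}$ experts while $K=\Omega(\log(T/d))$.

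\begin{rem}[Consequences for the bounds of \citealp{Saha21}]
Their Lemma~5 gives a bound of order $\sqrt{dBT\log T}$, where the kernel variance $B$ is of order $\log T$, and then abbreviates it as $O(\sqrt{dT\log T})$. By Theorem~\ref{thm:lb}, the full bound is optimal for $d\le T^{0.99}$, say, and no algorithm achieves the abbreviated one under the hypotheses of that lemma. Their Theorem~2 assumes in addition that the composite losses are convex. Ours are not, so we do not contradict that theorem.
\end{rem}

\section{An optimal strategy for \PBCO}
\label{sec:ub}

\begin{thm}[Upper bound]
\label{thm:ub}
There is a universal constant $C$ such that, for every $m$:
\begin{enumerate}
\item[(a)] if $T\ge2d$, then $\cR^*(T,d,m)\le C\,m\sqrt{dT}\log(T/d)$;
\item[(b)] if $M\ge2$, then $\cR^{\exp}(T,N,m)\le C\,m\sqrt{T\log N\log M}$.
\end{enumerate}
\end{thm}

\begin{cor}
For $T\ge2dm^{60}$, we have $\cR^*(T,d,m)=\Theta\big(m\sqrt{dT}\log(T/d)\big)$. In particular, $\cR^*(T,d,1)=\Theta\big(\sqrt{dT}\log(T/d)\big)$ for all $T\ge2d$.
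\end{cor}

\begin{rem}
With $m=d$ and $g(\w;\x)=\w$, Theorem~\ref{thm:ub} gives regret $O(d^{3/2}\sqrt T\log(T/d))$ for ordinary bandit convex optimization on the ball. For large $T$ this is smaller than the bound of \citet{HZ26} by a factor $\sqrt{\min\{d,\log T\}}$. Their result is stronger in other respects: it is efficient and holds with high probability against adaptive adversaries. Our strategy comes from minimax duality and is not efficient.
\end{rem}

\subsection{Exploring with a ground state}

We need a distribution that is cheap under a given convex function and that detects every convex function with a much lower minimum. Let $\cC$ be the class of smooth convex functions on $\R^m$ whose derivatives of each positive order are bounded.

\begin{lem}[Exploration on $\R^m$]
\label{lem:ground}
Let $F\in\cC$ satisfy $\min F=0$ and $F(x)\to\infty$ as $|x|\to\infty$. There is a probability density $p$ with $\int Fp\le2m$ such that
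\[
\int(F-G)^2p\ge c\qquad\text{for every $G\in\cC$ with $G(z)\le-7m$ for some $z\in\R^m$.}
\]
\end{lem}

\paragraph{Proof sketch.}
We take $p=\psi^2$, where $\psi$ is the ground state of $-\Delta+F$ in coordinates for which $\int\nabla\psi\nabla\psi^\top=I$. Consider the flow that contracts space towards $z$, and let $\sigma$ measure how quickly it changes $p$. If $G$ is close to $F$, then convexity forces $G$ to decrease along the flow at rate about $7m$ or more, whereas $F$ decreases at average rate $2m$. When $\sigma=O(m)$, integration by parts turns this mismatch into the claim. When $\sigma\gg m$, we use a positive commutator argument, a device from spectral theory \citep{Mourre81}. It expresses the fact that a potential which decreases along the flow cannot confine $\psi$.

\medskip
An extension argument transfers the lemma to constrained domains.

\begin{lem}[Exploration on a convex set]
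\label{lem:explore}
Let $\cK\subset\R^m$ be compact and convex, let $\bar f,f_1,\dots,f_N:\cK\to[0,1]$ be convex and $1$-Lipschitz, and let $s\in(0,1]$. There is a random point $Y\in\cK$ with $\E\bar f(Y)\le\min\bar f+s$ such that
\[
\E\big[(f_i(Y)-\bar f(Y))^2\big]\ge c\,s^2/m^2\qquad\text{whenever }\min f_i\le\min\bar f-s .
\]
\end{lem}

\subsection{From exploration to regret}

\paragraph{Proof sketch for Theorem~\ref{thm:ub}.}
Part (a) follows from part (b) by covering $\cW$. For part (b), minimax duality lets us assume a known prior. In each round, let $\bar f$ be the posterior mean loss, let $f_i$ be the mean loss given that expert $i$ is the comparator, and consider the gap $(\min\bar f-\min f_i)_+$. The learner applies Lemma~\ref{lem:explore} at the level $s$ that attains a weak $L^1$ norm of this gap. The information gained is proportional to that weak norm, and the regret is controlled by the $L^1$ norm. Their ratio is $O(\log M)$, which is the same loss that the lower bound exploits. To obtain $\log M$ rather than $\log T$ for small $N$, we measure information with a Tsallis potential, as in \citet{Kale14} and \citet{LS19}.

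\section{Conclusions and Future Work}

We have determined, up to universal constants, the minimax regret of \PBCO\ with Lipschitz predictors, and that of its multi-output extension at long horizons. Three questions remain. The first is the rate when $T/d$, or the number of experts, is a small power of $m$. The second is the exact rate for the linear predictor $g(\mathbf W;\x)=\mathbf W\x$, to which our upper bound applies but our lower bound does not. The third is whether ground states lead to an explicit algorithm with the same guarantee.

\appendix
\section{Proofs}
\label{app}

\subsection{Proof of Lemma~\ref{lem:family}}

\begin{proof}
\textbf{Construction.} Let $r$ have density $\kappa r^{-5/2}$ on $[n^{-1},n^{-1/2}]$, where $\kappa$ is the normalizing constant. Since $\int_{1/n}^\infty r^{-5/2}dr\le n^{3/2}$, we have $\kappa\ge n^{-3/2}$. Also
\begin{equation}
\label{eq:depth}
\E\, r^{3/2}=\kappa K,
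\end{equation}
which implies $\kappa\le1$. Let $\sigma$ be uniform on $\{\pm1\}^m$ and independent of $r$. Put $\theta=r\sigma$ and $u=\sigma/\sqrt m$. Then $|\theta|\le\sqrt{m/n}\le1$.

For $z\in\cB_m$ let $P_z(y)=\varphi(z)+\langle\nabla\varphi(z),y-z\rangle$ be the tangent plane of $\varphi$ at $z$. With the convention $\sup\emptyset=-\infty$, define
\begin{align*}
A_\theta(y)&=\big|y-\langle u,y\rangle u\big|^{3/2}-\sqrt{r/m}\,\langle u,y\rangle,\\
\varphi_\theta(y)&=\max\Big\{A_\theta(y),\ -r^{3/2},\ \sup\big\{P_z(y):z\in\cB_m,\ P_z(\theta)\le-r^{3/2}\big\}\Big\}.
\end{align*}
Each function in the maximum is convex, $\frac52$-Lipschitz and at most $2$ on $\cB_m$. Since $A_\theta(\theta)=-r^{3/2}$, we have $\varphi_\theta(\theta)=-r^{3/2}=\min\varphi_\theta$. All the functions in the maximum except $A_\theta$ lie below $\varphi$, so
\begin{equation}
\label{eq:sandwich}
A_\theta\le\varphi_\theta\le\max\{A_\theta,\varphi\}.
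\end{equation}

\textbf{The discrepancy at one scale.} Write $h_\theta=\varphi-\varphi_\theta$. By \eqref{eq:sandwich}, $h_\theta(0)=0$. Fix $y\ne0$ and put $v=|y|/r$ and $\xi=\langle\sigma,y\rangle/|y|$. For $x\in[0,1]$ we have $\frac34x\le1-(1-x)^{3/4}\le x$. Taking $x=\xi^2/m$ gives, for some $c'\in[\frac34,1]$,
\begin{equation}
\label{eq:diff}
\varphi(y)-A_\theta(y)=\frac{r^{3/2}}{m}\big(c'v^{3/2}\xi^2+v\xi\big).
\end{equation}
By \eqref{eq:sandwich}, the absolute value of this expression bounds $|h_\theta(y)|$.

For $v\ge v_\xi:=3|\xi|+2$ there is a better bound. In that case
\[
P_y(\theta)=\tfrac12r^{3/2}\sqrt v\,(3\xi-v)\le-r^{3/2},
\]
so $P_y$ appears in the supremum and $\varphi_\theta(y)=\max\{A_\theta(y),\varphi(y)\}$. Maximizing a quadratic in $|\xi|$, we get from \eqref{eq:diff}
\[
|h_\theta(y)|\le\frac{r^{3/2}}m\Big(v|\xi|-\tfrac34v^{3/2}\xi^2\Big)_+\le\frac{r^{3/2}}m\cdot\frac{\sqrt v}3 .
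\]
In all cases, therefore, $|h_\theta(y)|\le r^{3/2}H_\xi(v)/m$, where
\[
H_\xi(v)=\big(v^{3/2}\xi^2+v|\xi|\big)\one\{v<v_\xi\}+\tfrac13\sqrt v\,\one\{v\ge v_\xi\}.
\]

\textbf{Summing over scales.} The variable $\xi$ is independent of $r$. Substituting $r=|y|/v$,
\[
\E\,h_\theta(y)^2\le\frac{\kappa\varphi(y)}{m^2}\,\E\int_0^\infty H_\xi(v)^2v^{-5/2}\,dv
\le\frac{\kappa\varphi(y)}{m^2}\,\E\Big[\tfrac43\xi^4v_\xi^{3/2}+4\xi^2v_\xi^{1/2}+1\Big].
\]
As $\xi$ is a Rademacher sum of unit variance, the last expectation is at most a universal constant $C_1\ge1$. Hence
\[
\lambda\,\E\,h_\theta(y)^2\le\frac{\varphi(y)}2
\qquad\text{and}\qquad
\E\,h_\theta(y)\le\sqrt{C_1\kappa\varphi(y)}\le\frac{\varphi(y)+C_1\kappa}2 .
\]
Using \eqref{eq:depth} and $K\ge C_1$, we conclude that
\[
\E\big[\varphi_\theta(y)-\varphi_\theta(\theta)\big]=\varphi(y)-\E\,h_\theta(y)+\kappa K\ge\frac{\varphi(y)}2+\frac{\kappa K}2\ge\lambda\,\E\,h_\theta(y)^2+\frac{\kappa K}2 .\qedhere
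\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hidden}}

\begin{proof}
Take $n_0$ large enough for Lemma~\ref{lem:family} to apply. Write
\[
h_\theta=\varphi-\varphi_\theta,\qquad D_\theta=\varphi_\theta-\varphi_\theta(\theta)\ge0,\qquad \Gamma_\theta=D_\theta-\lambda h_\theta^2 .
\]
By \eqref{eq:offset}, $\E\,\Gamma_\theta(y)\ge\kappa K/2$ for all $y$. Since $|h_\theta|\le2$ and $h_\theta$ is $4$-Lipschitz, $\Gamma_\theta$ is Lipschitz with constant $\frac52+16\lambda\le Cm^2/\kappa$. Define $\varepsilon>0$ by
\[
\varepsilon^2=\frac{\lambda\log N}{\kappa KT}=\frac{m^2\log N}{2C_1\kappa^2KT}\le\beta^2 .
\]

\textbf{The environments.} Let all the $a_t(j)$ be independent copies of $\theta$, and let the $\zeta_t$ be independent and uniform on $[0,1]$. In environment $i$ the loss is
\[
\ell_t(y)=\zeta_t+\zeta_t(1-\zeta_t)\,\varepsilon\,\varphi_{a_t(i)}(y).
\]
It is convex, $\beta$-Lipschitz, $[0,1]$-valued and minimized at $a_t(i)$. We also use a reference environment $0$, with $\varphi$ in place of $\varphi_{a_t(i)}$. Fix a learner and let $\Prob_i$ be the law of the transcript (advice, plays and observations) in environment $i$. Let $\Prob$ and $\E$ refer to environment $I$, where $I$ is uniform on $\{1,\dots,N\}$. Since $\E\,\zeta_t(1-\zeta_t)=1/6$, the average regret equals
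\begin{equation}
\label{eq:avg}
\frac\varepsilon6\sum_{t=1}^T\E\,D_{a_t(I)}(y_t).
\end{equation}

For $|b|\le\frac12$, the map $\zeta\mapsto\zeta+b\zeta(1-\zeta)$ is a bijection of $[0,1]$ with derivative in $[\frac12,\frac32]$. The image of the uniform law has density $q_b(o)=((1+b)^2-4bo)^{-1/2}\in[\frac23,2]$, and $|\partial_bq_b(o)|=|1+b-2o|\,q_b(o)^3\le12$. So for $|b|,|b'|\le\frac12$,
\begin{equation}
\label{eq:kl}
\mathrm{KL}(q_b\|q_{b'})\le\int_0^1\frac{(q_b-q_{b'})^2}{q_{b'}}\le216\,(b-b')^2 .
\end{equation}

\textbf{The information needed to find the expert.} Let $L_t(i)$ be the likelihood ratio of $\Prob_i$ to $\Prob_0$ on the first $t$ rounds, with $L_0(i)=1$. Let $\tau_i$ be the first $t\le T$ with $L_t(i)>\sqrt N$, or $\infty$ if there is none. Put $\tau=\tau_I$ and $p=\Prob(\tau\le T)$. For $L=L_{T\wedge\tau_i}(i)$ we have $\E_i(-\log L)_+=\E_0(-L\log L)_+\le1/e$. The chain rule and \eqref{eq:kl} thus give
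\begin{equation}
\label{eq:info}
\frac p2\log N-\frac1e\ \le\ \E\log L_{T\wedge\tau}(I)\ \le\ 216\,\varepsilon^2\sum_{t=1}^T\E\big[\one\{t\le\tau\}\,h_{a_t(I)}(y_t)^2\big].
\end{equation}

\textbf{Before time $\tau$, the advice is of little use.} Let $\omega_t(i)=L_{t-1}(i)\one\{t\le\tau_i\}/N$. These weights are determined by the first $t-1$ rounds. They satisfy $\omega_t(i)\le N^{-1/2}$ and $\E_0\sum_i\omega_t(i)\le1$, so their Euclidean norm satisfies $\E_0|\omega_t|\le N^{-1/4}$. Given the first $t-1$ rounds, the pair $(a_t,y_t)$ has the same law in all the environments. Changing measure,
\begin{align*}
\E\Big[\one\{t\le\tau\}\Big(\frac{\kappa K}2-\Gamma_{a_t(I)}(y_t)\Big)\Big]
&=\E_0\sum_i\omega_t(i)\Big(\frac{\kappa K}2-\Gamma_{a_t(i)}(y_t)\Big)\\
&\le\E_0\sup_{y\in\cB_m}\sum_i\omega_t(i)\big(\E\,\Gamma_\theta(y)-\Gamma_{a_t(i)}(y)\big).
\end{align*}
Conditionally on the past, the last sum is a centered process in $y$ with independent summands. By Hoeffding's lemma, its increment between $y$ and $y'$ is subgaussian with scale $C(m^2/\kappa)|\omega_t|\,|y-y'|$. Dudley's entropy bound on $\cB_m$ shows that its expected supremum is at most $C(m^2/\kappa)|\omega_t|\sqrt m$. The display is therefore at most
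\[
Cm^{5/2}\kappa^{-1}N^{-1/4}\le C\kappa\,n^{5/2+3-6}\le\frac{\kappa K}{1400},
\]
provided $n_0$ is large enough.

\textbf{Conclusion.} Since $D_\theta\ge0$, we may discard the rounds after $\tau$. Now use $D_\theta=\Gamma_\theta+\lambda h_\theta^2$, the bound just proved, $\Prob(t\le\tau)\ge1-p$, and \eqref{eq:info}. As $\lambda/\varepsilon^2=\kappa KT/\log N$, we obtain
\[
\sum_{t=1}^T\E\,D_{a_t(I)}(y_t)\ge\kappa KT\Big(\frac{1-p}2-\frac1{1400}+\frac p{432}-\frac1{216e\log N}\Big)\ge\frac{\kappa KT}{1000}.
\]
By \eqref{eq:avg}, the average regret is at least $\varepsilon\kappa KT/6000$, and $\varepsilon\kappa KT=m\sqrt{KT\log N/(2C_1)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

\begin{proof}
It suffices to give random oblivious sequences, since some realization is at least as bad as the average.

\textbf{A bound without the extra logarithm.} We first recall a standard example. Let $k=\lfloor\log_2N\rfloor$ and suppose $k\le T$. Take $k$ blocks of $\lfloor T/k\rfloor$ rounds, with constant losses in any remaining rounds. In each block an expert advises a fixed point of $\{\pm e_1\}$, and all $2^k$ sign patterns occur. The losses are $\frac12\pm\frac18\langle e_1,y\rangle$ with independent fair signs. Every learner has expected loss $\frac12$ in each such round. By Khintchine's inequality, the expected regret is at least $c\sqrt{kT}$.

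\textbf{Part (b).} If $M\ge n_0^{24}$, apply Lemma~\ref{lem:hidden} with $n=M^{1/24}$. Its hypotheses hold, since $\beta^2\le n^{-19}$. Otherwise $m$ and $\log M$ are bounded by universal constants. As $T\ge2\log N\ge k$, the example above suffices.

\textbf{Representing experts by a predictor.} Let $\varrho\in(0,1]$. A maximal $4\varrho$-separated subset of $\cB_d$ has at least $(4\varrho)^{-d}$ points, by a volume comparison. Choose $N=\lceil(4\varrho)^{-d}\rceil$ such points $\w_1,\dots,\w_N$. Set $\cX=(\cB_m)^N$, $\cG=\varrho\cB_m$ and
\[
g(\w;\x)=\varrho\sum_{i=1}^N\Big(1-\frac{|\w-\w_i|^2}{4\varrho^2}\Big)_+^2\,\x(i).
\]
At most one summand is nonzero at any $\w$. So $g$ takes values in $\cG$ and is continuously differentiable in $\w$, with derivative of norm at most $\max_{0\le x\le1}2x(1-x^2)<1$. Moreover $g(\w_i;\x)=\varrho\,\x(i)$.

Given an expert problem on $\cB_m$ with $\varrho$-Lipschitz losses $\ell_t$, use the contexts $\x_t=a_t$ and the losses $y\mapsto\ell_t(y/\varrho)$. These satisfy (A1) and (A2). After rescaling, any learner for this instance is a learner for the expert problem, with no larger regret.

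\textbf{Part (a).} Let $U=T/d$, and let $U_0\ge n_0^{60}$ be a sufficiently large universal constant. If $U\ge U_0$, take
\[
n=U^{1/60},\qquad\varrho=\tfrac14U^{-2/5},\qquad N=\lceil U^{2d/5}\rceil .
\]
Then $n\ge\max\{m,n_0\}$, $N\ge n^{24}$, and $\frac25d\log U\le\log N\le d\log U$. Also $\beta^2\le U^{-11/12}\log U\le\varrho^2$. So Lemma~\ref{lem:hidden} applies and its losses are $\varrho$-Lipschitz. The regret is at least $c\,m\sqrt{T\cdot d\log U\cdot\log U}$, and $\w_i$ minimizes every loss in environment $i$.

If $U<U_0$, then $m$ and $\log U$ are bounded by universal constants. Take $\varrho=1/8$ and $N=2^d$. The first example gives regret at least $c\sqrt{dT}$, which suffices.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ground}}

We use the following standard facts \citep[Chapter XIII]{RS78}. Let $F\ge0$ be continuous and tend to infinity, and let $A$ be a positive definite matrix. Then
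\[
\mu(A)=\inf\Big\{\int\big(\nabla\psi^\top A\nabla\psi+F\psi^2\big):\int\psi^2=1\Big\}
\]
is attained by a strictly positive function $\psi$, the ground state. It solves $-\dv(A\nabla\psi)+F\psi=\mu(A)\psi$ and decays exponentially. When $F\in\cC$, interior elliptic estimates then show that $\psi$ is a Schwartz function.

\begin{proof}
\textbf{Step 1: choice of coordinates.} We claim that $\mu(A)-\log\det A$ has a minimizer. The function $\mu$ is finite and concave on the positive definite cone, so it is continuous there. By convexity, $F(x)\ge k_1|x|-k_2$ for some $k_1,k_2>0$. Let $\Lambda$ be the top eigenvalue of $A$, with unit eigenvector $e$, and let $X$ have density $\psi^2$. By Markov's inequality, $|\langle e,X\rangle|\le2(\mu(A)+k_2)/k_1$ with probability at least $\frac12$. The density of $\langle e,X\rangle$ is at most $\int\psi|\partial_e\psi|\le\sqrt{\mu(A)/\Lambda}$. Together these give $\mu(A)+k_2\ge(k_1/8)^{2/3}\Lambda^{1/3}$. So the sublevel sets of $\mu(A)-\log\det A$ are compact subsets of the cone, and the claim follows.

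Let $A_*$ be a minimizer, $\psi$ its ground state, and $J=\int\nabla\psi\nabla\psi^\top$. We have $\mu(A)\le\operatorname{tr}(AJ)+\int F\psi^2$, with equality at $A_*$. Hence $A_*$ also minimizes $\operatorname{tr}(AJ)-\log\det A$, which forces $J=A_*^{-1}$. The lemma is invariant under linear changes of variables, so we may assume that
\begin{equation}
\label{eq:ground}
-\Delta\psi+F\psi=\mu\psi,\qquad\int\nabla\psi\nabla\psi^\top=I .
\end{equation}
Set $p=\psi^2$. For the rest of this proof, $\E$ is integration against $p$ and $\|\cdot\|$ is the norm of $L^2(p)$. Note that $\mu=m+\E F$.

\textbf{Step 2: two identities.} For $z\in\R^m$ define
\[
V(x)=z-x,\qquad\chi=-V\cdot\nabla\psi+\tfrac m2\psi,\qquad S=S_z=\chi/\psi,\qquad\sigma=\sigma_z=\|S_z\| .
\]
The function $\chi$ is Schwartz, so $\sigma<\infty$. By \eqref{eq:ground}, $\|S_z-S_{z'}\|=|z-z'|$. Therefore
\begin{equation}
\label{eq:triangle}
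|z-z'|\le\sigma_z+\sigma_{z'} .
\end{equation}
Direct differentiation gives $\dv(V\psi^2)=-2S\psi^2$. Using $\Delta(V\cdot\nabla\psi)=V\cdot\nabla\Delta\psi-2\Delta\psi$ and \eqref{eq:ground}, it also gives
\[
-\dv(\psi^2\nabla S)=\psi\,(-\Delta+F-\mu)\chi=(V\cdot\nabla F+2\mu-2F)\,\psi^2 .
\]
Integrating by parts against test functions $k$ and $\vartheta$, we obtain
\begin{align}
\E[V\cdot\nabla k]&=2\,\E[Sk],\label{eq:ibp}\\
\E[\nabla\vartheta\cdot\nabla S]&=\E\big[\vartheta\,(V\cdot\nabla F+2\mu-2F)\big].\label{eq:comm}
\end{align}
We use these only for $\vartheta=1$, for the bounded function $\vartheta=a\,\eta(S)$ of Step 4, and for $k=S$ or $k=\vartheta\,(F-G)$ with $G\in\cC$. In these cases all integrands and boundary terms decay rapidly. This is because $\psi\nabla S=\nabla\chi-S\nabla\psi$, and $a$, $\nabla a$, $\eta$ and $(1+S^2)\eta'(S)$ are bounded.

Take $\vartheta=1$ in \eqref{eq:comm}, with $z$ a minimizer of $F$. Convexity gives $F\le-V\cdot\nabla F$, so $\E F\le2\mu-2\E F=2m$. This is the first assertion of the lemma. It also shows that $\mu\le3m$.

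Now let $z\in\R^m$ and $G\in\cC$ be arbitrary, and put $h=F-G$. Convexity of $G$ gives
\[
V\cdot\nabla F\le V\cdot\nabla h+G(z)-G=V\cdot\nabla h+h+G(z)-F .
\]
Insert this in \eqref{eq:comm}, use $F\ge0$, and apply \eqref{eq:ibp} to $k=\vartheta h$. For $\vartheta\ge0$ the result is
\begin{equation}
\label{eq:master}
\E[\nabla\vartheta\cdot\nabla S]\le(G(z)+6m)\,\E\vartheta+\|h\|\,\big\|(2S+1)\vartheta-V\cdot\nabla\vartheta\big\| .
\end{equation}

\textbf{Step 3: decay outside a sublevel set.} Let $\cL=\{F\le\mu+1\}$, which is compact, and let $\delta(x)=\dist(x,\cL)$. For an integer $j\ge1$, multiply the equation in \eqref{eq:ground} by $\delta^{2j}\psi$ and integrate. This gives
\[
\int|\nabla(\delta^j\psi)|^2+\E\big[(F-\mu)\delta^{2j}\big]=\E|\nabla\delta^j|^2\le j^2\,\E\,\delta^{2j-2}.
\]
Since $F-\mu\ge1$ wherever $\delta>0$, induction and the triangle inequality yield
\begin{equation}
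\label{eq:decay}
\E\,\delta^{2j}\le(j!)^2,\qquad\int\delta^{2j}|\nabla\psi|^2\le4(j!)^2\qquad(j\ge1).
\end{equation}

\textbf{Step 4: the commutator estimate.} Suppose that $\sigma=\sigma_z\ge m$. Define
\[
\rho=\rho_z=\max\Big\{1,\max_{x\in\cL}|z-x|\Big\},\qquad b=\rho+\delta,\qquad a=\frac{\rho^2}{b^2},\qquad\eta(s)=\frac\pi2+\arctan\frac s\sigma .
\]
Then $|V|\le b$, $a\le1$, $|\nabla a|\le2a/b$, $0<\eta<\pi$, and $\eta'(s)=\sigma/(\sigma^2+s^2)\le1/\sigma$. Put
\[
\vartheta=a\,\eta(S),\qquad Q=\E\big[a\,\eta'(S)|\nabla S|^2\big].
\]

We first bound $Q$ from below. Since $S^2\psi^2\le2b^2|\nabla\psi|^2+m^2\psi^2$, the bounds \eqref{eq:decay} give $\E[\delta^4S^2]\le C(\rho^2+m^2)$. With $b^4\le8\rho^4+8\delta^4$, $\rho\ge1$ and $\sigma\ge m$, it follows that $\E[b^4(\sigma^2+S^2)]\le C\rho^4\sigma^2$. By \eqref{eq:ibp} with $k=S$ and Cauchy--Schwarz,
\[
4\sigma^4=\big(\E[V\cdot\nabla S]\big)^2\le Q\,\E\frac{b^2}{a\,\eta'(S)}=Q\,\frac{\E[b^4(\sigma^2+S^2)]}{\rho^2\sigma}\le CQ\rho^2\sigma .
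\]
Thus $\sigma^3\le C\rho^2Q$.

Next we bound $Q$ from above using \eqref{eq:master}. Since $\E[a/\eta'(S)]\le2\sigma$, the left side of \eqref{eq:master} is
\[
Q+\E[\eta(S)\nabla a\cdot\nabla S]\ge Q-\frac{2\pi}\rho\sqrt{2\sigma Q}\ge\frac Q2-\frac{C\sigma}{\rho^2}.
\]
For the right side, $|V\cdot\nabla\vartheta|\le2\pi+ab\,\eta'(S)|\nabla S|$ and $ab^2\eta'(S)\le\rho^2/\sigma$. Hence
\[
\big\|(2S+1)\vartheta-V\cdot\nabla\vartheta\big\|\le C\sigma+\rho\sqrt{Q/\sigma}.
\]
Substituting both bounds and using $\|h\|\rho\sqrt{Q/\sigma}\le Q/4+\|h\|^2\rho^2/\sigma$, we get
\[
Q\le C\Big(\frac\sigma{\rho^2}+(G(z)+6m)_++\sigma\|h\|+\frac{\rho^2}\sigma\|h\|^2\Big).
\]
Combine this with $\sigma^3\le C\rho^2Q$. The first term can be absorbed once $\sigma$ exceeds a universal constant. So there is a universal $C_2\ge1$ such that, for all $z\in\R^m$ and $G\in\cC$,
\begin{equation}
\label{eq:key}
\sigma_z\ge C_2m\quad\Longrightarrow\quad
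\sigma_z^3\le C\rho_z^2\Big((G(z)+6m)_++\sigma_z\|h\|+\frac{\rho_z^2}{\sigma_z}\|h\|^2\Big).
\end{equation}

\textbf{Step 5: the sublevel set has diameter $O(m)$.} Let $R=\max\{1,\operatorname{diam}\cL\}$. For $z\in\cL$ we have $\rho_z\le R$ and $F(z)\le4m$. Applying \eqref{eq:key} with $G=F$ gives $\sigma_z\le C_2m+C(mR^2)^{1/3}$. By \eqref{eq:triangle}, $R\le Cm+C(mR^2)^{1/3}$, and hence $R\le Cm$. So $\sigma_z\le Cm$ on $\cL$. Another use of \eqref{eq:triangle} gives
\begin{equation}
\label{eq:rho}
\rho_z\le\sigma_z+Cm\qquad\text{for every }z\in\R^m .
\end{equation}

\textbf{Step 6: conclusion.} Suppose that $G(z)\le-7m$. If $\sigma_z<C_2m$, then \eqref{eq:master} with $\vartheta=1$ gives $m\le(2\sigma_z+1)\|h\|$, so $\|h\|\ge1/(2C_2+1)$. If $\sigma_z\ge C_2m$, then $\rho_z\le C\sigma_z$ by \eqref{eq:rho}, and \eqref{eq:key} becomes $1\le C(\|h\|+\|h\|^2)$. In both cases $\|h\|\ge c$.
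\end{proof}

\subsection{Proof of Lemma~\ref{lem:explore}}

\begin{proof}
Let $\Pi$ be the Euclidean projection onto $\cK$, and let $\delta(x)=|x-\Pi x|$. Take $\Lambda\ge16/s$. For $f\in\{\bar f,f_1,\dots,f_N\}$ define
\[
f^\Lambda(x)=\min_{y\in\cK}\big(f(y)+\Lambda|x-y|\big),\qquad x\in\R^m .
\]
This function is convex and $\Lambda$-Lipschitz. If $y\in\cK$ and $|y-\Pi x|=v$, then $f(y)\ge f(\Pi x)-v$ and $|x-y|^2\ge\delta(x)^2+v^2$. Minimizing over $v$ gives
\begin{equation}
\label{eq:ext}
f(\Pi x)+\sqrt{\Lambda^2-1}\,\delta(x)\le f^\Lambda(x)\le f(\Pi x)+\Lambda\delta(x).
\end{equation}
In particular, $f^\Lambda$ tends to infinity and has the same minimum as $f$. Let $e_i=(f_i^\Lambda-\bar f^\Lambda)-(f_i-\bar f)\circ\Pi$. By \eqref{eq:ext}, $|e_i|\le\delta/\Lambda$. Also $|e_i|\le2$, because $f\mapsto f^\Lambda$ does not increase uniform distances. Hence $e_i^2\le2\delta/\Lambda$.

Convolve $\bar f^\Lambda$ and $f_i^\Lambda$ with a smooth probability density of small compact support. This gives $\tilde f,\tilde f_i\in\cC$ within $1/\Lambda$ of them uniformly. Put
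\[
F=\frac{8m}s\big(\tilde f-\min\tilde f\big),\qquad G_i=\frac{8m}s\big(\tilde f_i-\min\tilde f\big).
\]
Let $X$ have the density given by Lemma~\ref{lem:ground} for $F$, and let $Y=\Pi X$. Then $\E\bar f^\Lambda(X)-\min\bar f\le s/4+2/\Lambda\le s$. By \eqref{eq:ext}, this implies both $\E\bar f(Y)\le\min\bar f+s$ and $\E\,\delta(X)\le1$.

If $\min f_i\le\min\bar f-s$, then $\min G_i\le(8m/s)(-s+2/\Lambda)\le-7m$. Lemma~\ref{lem:ground} and the triangle inequality in $L^2$ give
\[
\Big(\E\big[(f_i(Y)-\bar f(Y))^2\big]\Big)^{1/2}\ge\frac{cs}m-\frac2\Lambda-\sqrt{\frac2\Lambda}.
\]
The constant $c$ does not depend on $\Lambda$, so the lemma follows by taking $\Lambda$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ub}}

\begin{proof}
We begin with part (b). Put
\[
\gamma=m\sqrt{\frac{\log N\log M}T},\qquad\alpha=\frac1{2+\log N}.
\]
If $\gamma\ge1$, the trivial bound $T$ suffices, so assume $\gamma<1$. Since $M\ge2$, we have $\log(1/\gamma)\le\log(T/\log N)$ and $1/\alpha\le4\log N$. Therefore
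\begin{equation}
\label{eq:logs}
\min\{\log(1/\gamma),\,1/\alpha\}\le4\log M .
\end{equation}

\textbf{Reduction to a Bayesian problem.} Fix $\epsilon>0$ and a finite $\epsilon$-net $\cN\subseteq\cG$. A \emph{coarse} learner looks only at $\cN_t=\{v\in\cN:\dist(v,\cG_t)\le\epsilon\}$ and at the advice rounded to the nearest net points. The rounded advice lies in $\cN_t$. The learner selects a net point and plays its projection $y_t$ onto $\cG_t$. From the feedback it retains only a random bit with mean $\ell_t(y_t)$.

There are finitely many deterministic coarse strategies. Let the adversary choose both a sequence and a comparator $I\in\{1,\dots,N\}$. By the minimax theorem, it suffices to bound the expected regret against $I$ under every finitely supported prior, using a randomized coarse strategy that may depend on the prior.

Let $\cK_t=\conv\cN_t\subseteq\cG$. Every point of $\cK_t$ is within $\epsilon$ of $\cG_t$. If the learner chooses $Y\in\cK_t$ and selects the nearest net point, then $|y_t-Y|\le3\epsilon$.

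\textbf{The strategy.} Condition on everything the coarse learner knows just before acting in round $t$. Let $\pi$ be the conditional law of $I$, and ignore indices with $\pi_i=0$. Let $f_i$ be the conditional mean of $\ell_t$ given also that $I=i$, restricted to $\cK_t$. Put $\bar f=\sum_i\pi_if_i$ and
\[
D_i=(\min\bar f-\min f_i)_+,\qquad\nu_t=\max_{s\in[\gamma,1]}\ s\sum_{i:D_i\ge s}\pi_i^{1-\alpha}.
\]
The maximum is attained, at $s_t$ say, by upper semicontinuity. With probability $\gamma/s_t$, draw $Y$ as in Lemma~\ref{lem:explore} with $s=s_t$. Otherwise let $Y$ minimize $\bar f$. Then $\E\bar f(Y)\le\min\bar f+\gamma$, and
\begin{equation}
\label{eq:gain}
\sum_i\pi_i^{1-\alpha}\,\E\big[(f_i(Y)-\bar f(Y))^2\big]\ge\frac\gamma{s_t}\cdot\frac{cs_t^2}{m^2}\cdot\frac{\nu_t}{s_t}=\frac{c\gamma\nu_t}{m^2}.
\end{equation}

\textbf{Regret in one round.} The rounded advice is known to the learner and lies in $\cK_t$. So the conditional loss of the comparator is at least $\sum_i\pi_i\min f_i-\epsilon$, and the conditional regret is at most $\gamma+\sum_i\pi_iD_i+4\epsilon$. For $s\in[\gamma,1]$,
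\[
\sum_{i:D_i\ge s}\pi_i\le\Big(\sum_{i:D_i\ge s}\pi_i^{1-\alpha}\Big)^{1/(1-\alpha)}\le(\nu_t/s)^{1/(1-\alpha)}.
\]
The function $s\mapsto\min\{1,(\nu_t/s)^{1/(1-\alpha)}\}$ is at most $\nu_t/s$, and its integral over $(0,\infty)$ is $\nu_t/\alpha$. Integrating the tail bound and using \eqref{eq:logs}, we find that the conditional regret is at most
\begin{equation}
\label{eq:round}
2\gamma+4\nu_t\log M+4\epsilon .
\end{equation}

\textbf{Total information.} Let $\Phi(\pi)=\big(\sum_i\pi_i^{1-\alpha}-1\big)/\alpha$. This function is concave. Since $1\le\sum_i\pi_i^{1-\alpha}\le N^\alpha\le e$, it takes values in $[0,C\log N]$.

Given $Y$, let $u_i$ be the conditional mean of the feedback bit when $I=i$, and let $\bar u=\sum_i\pi_iu_i$. Then $|u_i-f_i(Y)|\le3\epsilon$. By Bayes' rule, observing the bit reduces $\Phi$ in expectation by $\alpha^{-1}\sum_i\pi_i^{1-\alpha}k(u_i)$, where
\[
k(u)=1-u^{1-\alpha}\bar u^\alpha-(1-u)^{1-\alpha}(1-\bar u)^\alpha .
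\]
If $\bar u\in(0,1)$, then $k(\bar u)=k'(\bar u)=0$ and $k''\ge\alpha(1-\alpha)(\bar u^\alpha+(1-\bar u)^\alpha)\ge\alpha/2$ on $(0,1)$. Hence $k(u_i)\ge\alpha(u_i-\bar u)^2/4$. This also holds if $\bar u\in\{0,1\}$, since then every $u_i$ equals $\bar u$. By \eqref{eq:gain}, the expected reduction is at least $c\gamma\nu_t/m^2-C\epsilon$. By concavity, observing the next set and the next advice does not increase $\Phi$ in expectation. Summing over rounds,
\[
\sum_{t=1}^T\E\,\nu_t\le\frac{Cm^2}\gamma\,(\log N+\epsilon T).
\]
Combine this with \eqref{eq:round} and let $\epsilon\to0$. We obtain
\[
\cR^{\exp}(T,N,m)\le2\gamma T+\frac{Cm^2\log N\log M}\gamma\le C\,m\sqrt{T\log N\log M}.
\]

\textbf{Part (a).} Let $U=T/d\ge2$. If $U$ is below a large universal constant, the trivial bound $T=\sqrt U\sqrt{dT}$ suffices. Otherwise, take a $U^{-1/2}$-net of $\cW$ with at most $(3\sqrt U)^d$ points, and repeat points until there are $N=\lceil U^d\rceil$ of them. Let expert $i$ advise $g(\w_i;\x_t)\in\cG_t$. By (A2) and (A3), the best expert has total loss within $T/\sqrt U=\sqrt{dT}$ of the best parameter. Moreover $\log N\le2d\log U$ and $2\le M\le U$. Part (b) now gives regret at most $C\,m\sqrt{dT}\log U$.
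\end{proof}

\end{document}
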